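# THE SHARP ADIABATIC TIME OF SIMULATED ANNEALING, WITH APPLICATION TO CLIENT-SERVER ASSIGNMENT

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many steps simulated annealing needs to pass from equilibrium at a temperature $T_0$ to within total variation distance $\epsilon$ of equilibrium at $T_{final}$. Suppose that along the way the spectral gap is at least $\gamma$ and the cost has standard deviation at most $\sigma$. Put $L=\sigma(1/T_{final}-1/T_0)$. We prove that for lazy chains the worst-case number of steps is
$$\Big(\sqrt{3/8}+o(1)\Big)\,\frac{L\sqrt{\log (L/\epsilon)}}{\gamma}\qquad(L\to\infty).$$
One cooling scheme attains this bound on all instances, and there is a Metropolis chain on which no scheme does better. We also give an explicit error bound for arbitrary cooling schemes. These bounds do not involve the number of states or the range of the cost.

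*Keywords:* Simulated annealing, adiabatic time, spectral gap, optimal cooling, time-inhomogeneous Markov chains.

## 1. Introduction

Simulated annealing [1] runs a Metropolis chain while lowering its temperature. When cooling stops at a prescribed temperature, the natural measure of error is the distance between the final law $\nu_K$ and the final Gibbs distribution $\pi_K$. The number of steps needed to make this distance small is the *adiabatic time*.

Duong-Ba, Nguyen and Bose [2, Theorem 3.1] bounded $\|\nu_K-\pi_K\|_{TV}$ using Dobrushin coefficients, following Mitra, Romeo and Sangiovanni-Vincentelli [3]. Their explicit bounds depend on the range of the cost and on the smallest transition probabilities. Interpolations between two transition matrices were treated in [4], and convergence to the set of minimizers in [5].

Three other methods give stronger estimates. The $L^2$ method goes back to Holley and Stroock [6], and Costa, Morales, An and Kristjuhan [7, Theorem 4] recently gave a discrete tracking theorem of this type. It damps errors only when the gap outweighs the worst-case change of the weighted norm, which $\sigma$ does not control. He, Jiang, Lei, Wang and Zhang [8], building on [9], bound the error by a transport action. Their bound needs no gap, and with a gap it gives $O(\gamma^{-1}L^2/\epsilon^2)$ expected steps. Finally, one can chain warm starts, as in [10, 11, 12]. Stages of constant overlap give $O(\gamma^{-1}L\log(L/\epsilon))$ steps, and optimizing the stage length gives about $\sqrt2\,\gamma^{-1}L\sqrt{\log(L/\epsilon)}$. These arguments do not decide whether any logarithm is necessary.

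We show that the factor $\sqrt{\log(L/\epsilon)}$ is necessary and that the exact constant is $\sqrt{3/8}$ (Corollary 3.2). The lower bound holds even for schemes tailored to the instance. We also prove a bound for arbitrary schemes (Theorem 3.1). It shows, for example, that raising the inverse temperature linearly takes $O(\gamma^{-1}L(\epsilon^{-1}+\sqrt{\log L}))$ steps.

Section 2 fixes the model. Section 3 contains the general bound and the matching upper and lower bounds. Section 4 applies them to the client-server assignment problem of [2], and Section 5 concludes.

## 2. Preliminaries

### 2.1. Simulated annealing algorithm

An *instance* consists of a finite set $\Omega$, a cost $F:\Omega\to\mathbb R$, and an irreducible proposal matrix $Q$ that is reversible for a positive measure $q$. It is *lazy* if $Q(x,x)\ge1/2$ for all $x$. At inverse temperature $\beta=1/T$ the algorithm uses the matrix
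$$P_\beta(x,y)=Q(x,y)e^{-\beta(F(y)-F(x))_+}\qquad(y\ne x),$$
which is reversible for $\pi_\beta=qe^{-\beta F}/Z(\beta)$. We write $\beta_0=1/T_0$, $\beta_f=1/T_{final}$ and $\operatorname{osc}F=\max F-\min F$.

### 2.2. Markov chain properties

For a signed measure $\mu$, let $\|\mu\|_{TV}=\frac12\|\mu\|_{\ell^1}$. Stochastic matrices do not increase this norm.

Let $\gamma(\beta)$ be the absolute spectral gap of $P_\beta$. Then $P_\beta$ contracts mean-zero functions in $L^2(\pi_\beta)$ by the factor $1-\gamma(\beta)$, and
$$\gamma(\beta)\operatorname{Var}_{\pi_\beta}(f)\le\mathcal E_\beta(f):=\tfrac12\sum_{x,y}\pi_\beta(x)P_\beta(x,y)(f(x)-f(y))^2. \tag{2.1}$$
For a lazy chain, $\gamma(\beta)$ is the best constant in (2.1).

**Observation 2.1.** *Let $\sigma(\beta)^2=\operatorname{Var}_{\pi_\beta}(F)$. Differentiation gives*
$$(\log Z)'=-\pi_\beta(F),\qquad(\log Z)''=\sigma(\beta)^2,\qquad\|\partial_\beta\sqrt{\pi_\beta}\|_{\ell^2}=\sigma(\beta)/2.$$

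## 3. Analysis Framework for Simulated Annealing

**Definition 3.1.** (Cooling scheme.) *A cooling scheme of length $K$ is a sequence $\beta_0\le\beta_1\le\dots\le\beta_K=\beta_f$. We write $P_k,\pi_k,\gamma_k$ for the objects at $\beta_k$, and $\nu_k=\nu_0P_1\cdots P_k$.*

**Definition 3.2.** (Adiabatic time.) *The error of a scheme is $\|\nu_K-\pi_K\|_{TV}$ for $\nu_0=\pi_0$. The adiabatic time $K(\epsilon)$ of an instance is the least length of a scheme with error at most $\epsilon$.*

**Note:** In [2] the initial law is arbitrary. Our lower bound then holds a fortiori. The upper bounds hold with additional error $\epsilon$ after $\lceil\gamma_0^{-1}\log(1/(\epsilon\min\pi_0))\rceil$ preliminary steps at $\beta_0$.

**Definition 3.3.** *A $(\sigma,\gamma)$-instance satisfies $\sigma(\beta)\le\sigma$ and $\gamma(\beta)\ge\gamma$ on $[\beta_0,\beta_f]$, where $\sigma>0$ and $0<\gamma\le1$. We put*
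$$L=\sigma(\beta_f-\beta_0),\qquad\Lambda=\log(L/\epsilon).$$

In the proofs we rescale $F$ and $\beta$ so that $\sigma=1$.

### 3.1. Arbitrary cooling schemes

Define
$$H_k=\|\sqrt{\pi_{k-1}}-\sqrt{\pi_k}\|_{\ell^2},\qquad X_k=\|(\sqrt{\pi_{k-1}}-e^{\gamma_k/2}\sqrt{\pi_k})_+\|_{\ell^2}\le H_k.$$
A state contributes to $X_k$ only if its stationary mass decays faster than the chain relaxes.

**Theorem 3.1.** *Let $E_0=0$ and $E_k=e^{-\gamma_k/2}(E_{k-1}+2H_k)$. For every instance, cooling scheme and initial law,*
$$\|\nu_K-\pi_K\|_{TV}\le\|(\nu_0-\pi_0)P_1\cdots P_K\|_{TV}+\frac{E_K}2+\sum_{k=1}^K(E_{k-1}+H_k)X_k.$$

*Proof.* By linearity we may take $\nu_0=\pi_0$. We construct decompositions $\nu_k-\pi_k=u_k\sqrt{\pi_k}+b_k$ into two measures of total mass zero, with
$$\|u_k\|_{\ell^2}\le E_k,\qquad\|b_k\|_{TV}\le\sum_{j\le k}(E_{j-1}+H_j)X_j.$$
This suffices, since $\|u_K\sqrt{\pi_K}\|_{\ell^1}\le E_K$.

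Start from $u_0=b_0=0$. At step $k$ let $d=\sqrt{\pi_{k-1}}-\sqrt{\pi_k}$ and $m=\min\{\sqrt{\pi_{k-1}},e^{\gamma_k/2}\sqrt{\pi_k}\}$. Then $\nu_{k-1}-\pi_k=b_{k-1}+g+b$, where
$$g=(u_{k-1}+d)m+d\sqrt{\pi_k},\qquad b=(u_{k-1}+d)(\sqrt{\pi_{k-1}}-m).$$
The definition of $m$ and the Cauchy–Schwarz inequality give
$$\|g/\sqrt{\pi_k}\|_{\ell^2}\le e^{\gamma_k/2}(E_{k-1}+2H_k),\qquad\|b\|_{\ell^1}\le(E_{k-1}+H_k)X_k.$$

Since $g(\Omega)+b(\Omega)=0$, we may replace $g$ and $b$ by $g-g(\Omega)\pi_k$ and $b-b(\Omega)\pi_k$. This does not increase the first norm and at most doubles the second. Now set $u_k\sqrt{\pi_k}=gP_k$ and $b_k=(b_{k-1}+b)P_k$. Applying $P_k$ multiplies the first norm by at most $e^{-\gamma_k}$, which completes the induction. ∎

**Corollary 3.1.** *Let $\delta>0$.*

*(a) If $\int_{\beta_{k-1}}^{\beta_k}\sigma(\beta)\,d\beta\le\delta\gamma_k$ for all $k$, the error is at most $\delta\big(1+\frac54\int_{\beta_0}^{\beta_f}\sigma(\beta)\,d\beta\big)$.*

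*(b) If $\sigma(\beta)\le\sigma$ on $[\beta_0,\beta_f]$ and $\sigma\cdot(\beta_k-\beta_{k-1})\le\delta\gamma_k$ for all $k$, the error is at most*
$$6\delta+2\delta^2Le^{-1/(4\delta^2)}.$$
*This is at most $\epsilon\le1$ when $1/\delta\ge\max\{7/\epsilon,\,2\sqrt{\log(2+L)}\}$.*

*Proof.* In both cases Observation 2.1 gives $H_k\le\frac12\int_{\beta_{k-1}}^{\beta_k}\sigma(\beta)\,d\beta\le\delta\gamma_k/2$. By induction $E_k\le2\delta$, so
$$\|\nu_K-\pi_K\|_{TV}\le\delta+\tfrac52\delta\sum_kX_k. \tag{3.1}$$
Part (a) follows from $X_k\le H_k$.

For (b) we may assume $\sigma=1$ and $\delta\le1/2$. Put $s_k=\beta_k-\beta_{k-1}\le\delta$, $W=F-\pi_{k-1}(F)$ and $U=1/\delta-\delta/2$. Taylor's formula for $\log Z$ gives $\log(\pi_{k-1}/\pi_k)\le s_kW+s_k^2/2$. Using $1-e^{-v}\le v$, we obtain
$$X_k^2\le\tfrac14s_k^2\,\pi_{k-1}\big((W-U)_+^2\big).$$

Let $\theta=\min\{\beta_{k-1}-\beta_0,U\}$. Taylor's formula also gives $\pi_{k-1}(e^{\theta W})\le e^{\theta^2/2}$. If $\theta>0$, then $v_+^2\le\theta^{-2}e^{\theta v}$, and hence
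$$X_k\le\frac{s_k}{2\theta}e^{-\theta U/4}.$$
Steps with $\theta<1$ contribute at most $3/4$ to $\sum X_k$, because $X_k\le s_k/2$. Steps with $1\le\theta<U$ contribute at most $2/U\le8/7$. The remaining steps contribute at most $Le^{-U^2/4}/(2U)\le\frac34\delta Le^{-1/(4\delta^2)}$. Substituting in (3.1) proves (b). ∎

**Note:** Suppose $m$-step products have Dobrushin coefficient at most $1-c$, and the increments of $\beta$ are at most $s$. The explicit tracking term of [2] then has size $ms\operatorname{osc}F/c$. We have $\gamma_k\ge c/m$ and may take $\sigma=\frac12\operatorname{osc}F$. So whenever that term is below $1$, every $X_k$ vanishes, and (3.1) gives the smaller error $\sigma s/\min_k\gamma_k$. Corollary 3.1 remains effective however large $\operatorname{osc}F$ is.

### 3.2. Upper bound on the adiabatic time

We follow each error term through a sequence of norms running from $L^\infty$ towards $L^1$. For $0\le a\le1$ define
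$$\|\mu\|_{a,\beta}=\|\mu/\pi_\beta\|_{L^{1/a}(\pi_\beta)}=\|\mu\,\pi_\beta^{a-1}\|_{\ell^{1/a}}\ \ge\ \|\mu\|_{\ell^1}.$$

The first proposition is a discrete-time form of an $L^p$ decay rate familiar for diffusions. See Cattiaux, Guillin and Roberto [13], from whom we take the induction on $p$.

**Proposition 3.1.** *Let $0<a<1$ and $0<\kappa<4a(1-a)$. There is $C=C(a,\kappa)$ such that, for every lazy instance with $\gamma(\beta)\ge\gamma$ and every $\mu$ of total mass zero,*
$$\|\mu P_\beta^n\|_{a,\beta}\le Ce^{-\kappa\gamma n}\|\mu\|_{a,\beta}\qquad(n\ge0).$$

*Proof.* Put $P=P_\beta$, $p=1/a$ and $c=4(p-1)/p^2=4a(1-a)$. By reversibility we must bound $P^n$ on mean-zero functions in $L^p(\pi_\beta)$. The case $p=2$ is immediate. The case $p<2$ follows from $p>2$ by duality, at the cost of a factor $2$.

Let $p>2$ and $p'=\max\{2,p/2\}$. By induction on $\lceil\log_2p\rceil$, the claim holds in $L^{p'}$ with rate $c$, since $4(p'-1)/p'^2>c$.

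For $f\ge0$ let $f_t=e^{t(P-I)}f$. The Stroock–Varopoulos inequality $(v-w)(v^{p-1}-w^{p-1})\ge c(v^{p/2}-w^{p/2})^2$, valid for $v,w\ge0$, and (2.1) give
$$\frac d{dt}\|f_t\|_p^p\le-pc\gamma\big(\|f_t\|_p^p-\|f_t\|_{p/2}^p\big).$$
As $\|f_t\|_{p/2}\le\|f\|_{p'}$, it follows that $\|f_t\|_p\le e^{-c\gamma t}\|f\|_p+\|f\|_{p'}$.

Let $m$ be even. The matrices $P^m$ and $e^{m(P-I)}$ are mixtures of powers of the stochastic matrix $2P-I$, with weights $\mathrm{Bin}(m,1/2)$ and $\mathrm{Poi}_{m/2}$. The ratio of the weights at $j$ is $\mathrm{Poi}_{m/2}(m-j)/\mathrm{Poi}_m(m)$, which is at most $e/\sqrt\pi<2$ by Stirling's bounds. Thus $P^m\le2e^{m(P-I)}$ entrywise, and for every $f$,
$$\|P^mf\|_p\le2e^{-c\gamma m}\|f\|_p+2\|f\|_{p'}.$$

Choose $m$ with $A\le\gamma m\le A+2$, where $A=(\log2)/(c-\kappa)$. For mean-zero $f$ we get
$$\|P^{(j+1)m}f\|_p\le e^{-\kappa\gamma m}\|P^{jm}f\|_p+C'e^{-c\gamma mj}\|f\|_p.$$
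Summing the geometric series proves the claim for multiples of $m$. Contractivity gives the other values of $n$. ∎

The second proposition is a version for signed measures of the weak triangle inequality for Rényi divergences [14]. That inequality was used for annealing in [12].

**Proposition 3.2.** *Suppose $\sigma(\cdot)\le1$ on $[\beta_0,\beta_f]$. Let $0\le a<a'<1$ and $s\ge0$, with $\beta+s\le\beta_f$ and $\beta-\beta_0\ge s(1-a')/(a'-a)$. Then*
$$\|\mu\|_{a',\beta+s}\le\exp\Big(\frac{(1-a)(1-a')s^2}{2(a'-a)}\Big)\|\mu\|_{a,\beta}.$$

*Proof.* Let $\alpha=(1-a)/(a'-a)$. By Hölder's inequality, the ratio of the two norms is at most $(\sum\pi_\beta^\alpha\pi_{\beta+s}^{1-\alpha})^{a'-a}$. The logarithm of the sum equals
$$\log Z(\beta-(\alpha-1)s)-\alpha\log Z(\beta)+(\alpha-1)\log Z(\beta+s).$$
All three arguments lie in $[\beta_0,\beta_f]$, so Taylor's formula at $\beta$ bounds this by $\alpha(\alpha-1)s^2/2$. ∎

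**Theorem 3.2.** *Fix $0<\eta<1/10$. Let $L$ be sufficiently large, $e^{-\sqrt L}\le\epsilon<1$ and $0<\gamma\le1$. There is a cooling scheme of length at most*
$$(1+\eta)\sqrt{3/8}\;\gamma^{-1}L\sqrt\Lambda$$
*whose error is at most $\epsilon$ on every lazy $(\sigma,\gamma)$-instance.*

*Proof.* Take $\sigma=1$ and put $\tau=(1+\eta/2)\sqrt{3\Lambda/8}$. Note that $\log L\le\Lambda=O(\sqrt L)$.

**Step 1: The exponents.** Let $a:[0,\infty)\to[0,1)$ be the inverse of $x(a)=-4(a+\log(1-a))$, so that $x'(a)=4a/(1-a)$. For $\xi>0$ put $a_j=a(j\xi)$. Since $x'$ is increasing,
$$\frac{\xi(1-a_j)}{a_j-a_{j-1}}\le4a_j. \tag{3.2}$$
Moreover,
$$\int_0^\infty2a(x)(1-a(x))\,dx=\int_0^18a^2\,da=\frac83.$$
Approximating this integral by a Riemann sum, we can choose $\xi$, $J$ and $0<\kappa_j<4a_j(1-a_j)$, all depending only on $\eta$, such that
$$\Gamma:=\xi\sum_{j=1}^J\big(\kappa_j-2a_j(1-a_{j-1})\big)\ge\frac{8/3}{1+\eta/2}. \tag{3.3}$$

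**Step 2: The scheme.** Let $I$ be the least integer with $4\tau2^{-I}\le\epsilon/4$, so that $I=O(\Lambda)$. The scheme consists of the following stages.

1. For $i=I,\dots,0$, run $\lceil2\Lambda/\gamma\rceil$ steps at $\beta_0+4\tau2^{-i}$.
2. Until $\beta_f$ is reached, raise $\beta$ by $\xi\tau$ and run $\lceil\xi\tau^2/\gamma\rceil$ steps. The last increase may be smaller.
3. Run $J$ further stages of that length at $\beta_f$.

The total length satisfies
$$\gamma K\le O(\Lambda^2)+\big(L/(\xi\tau)+J+1\big)(\xi\tau^2+1)=(1+o(1))L\tau.$$

**Step 3: The error.** By telescoping, $\nu_K-\pi_K$ is a sum with one term for each increase $\beta\to\beta+s$. That term is $\pi_\beta-\pi_{\beta+s}$ multiplied by all subsequent transition matrices.

The first term has total variation norm at most $\epsilon/8$, by Observation 2.1. Every other increase in part 1 has $s=\beta-\beta_0\le2\tau$. Since $\|\pi_\beta\|_{0,\beta}=1$, Proposition 3.2 gives
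$$\|\pi_\beta-\pi_{\beta+s}\|_{1/2,\beta+s}\le2e^{2\tau^2}\le2e^\Lambda.$$
After its own stage, such a term has total variation norm at most $e^{-\Lambda}=\epsilon/L$. Part 1 therefore contributes at most $\epsilon/2$.

Now consider an increase in part 2. Measure its term with exponent $a_j$ during the $j$-th stage after the increase, for $1\le j\le J$. By (3.2) and $\beta-\beta_0\ge4\tau$, Proposition 3.2 applies at the start of stage $j$. It multiplies the norm by at most $\exp(2a_j(1-a_{j-1})\xi\tau^2)$. For $j=1$ we apply it to $\pi_\beta$, and subtracting $\pi_{\beta+s}$ costs a factor $2$. By Proposition 3.1, the stage itself multiplies the norm by at most $C(a_j,\kappa_j)e^{-\kappa_j\xi\tau^2}$.

By (3.3), the term ends with norm at most $C_\eta e^{-\Gamma\tau^2}\le C_\eta e^{-(1+\eta/2)\Lambda}$. There are at most $L$ such terms. They contribute at most $C_\eta\epsilon e^{-\eta\Lambda/2}\le\epsilon/2$. ∎

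### 3.3. Lower bound on the adiabatic time

We build a birth-and-death process whose equilibrium is a discrete Gaussian centred at $\beta$, and which slows down when it lags behind $\beta$. A rare fluctuation can then leave it behind for the rest of the run. Afterwards we realize this process by a Metropolis chain.

For now let $\beta$ range over $[0,L]$. Define
$$D(z)=4\int_0^2se^{-sz}\,ds,\qquad B(z)=zD(z)-D'(z)=4\int_0^2s(z+s)e^{-sz}\,ds.$$

**Observation 3.1.** *We have $D(z)>4/(2+z^2)$ for all $z$. Moreover:*

- *$D\le\min\{8,4/z^2\}$ and $0<B\le4/z+8/z^3$ for $z>0$;*
- *$D\ge8$ for $z\le0$, and $B<-12$ for $z\le-3$.*

The listed bounds follow directly from the integrals. For $z>0$, the first assertion follows from $D(z)=4z^{-2}(1-(1+2z)e^{-2z})$ and $(1+2z)(1+z^2/2)<e^{2z}$.

Let $R=\lceil\Lambda^3\rceil$ and let $1/h$ be a positive integer. The *sites* are the points of $h\mathbb Z\cap[-R,L+R]$. From a site $y$ with *lag* $z=\beta-y$, the process $Y$ jumps to $y+h$ and $y-h$ at the respective rates
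$$u=h^{-2}D(z),\qquad d=h^{-2}D(z+h)e^{-hz-h^2/2}. \tag{3.4}$$
Jumps leaving the set of sites are suppressed. The generator $\mathcal G_\beta$ is reversible for $\rho_\beta(y)\propto e^{-(y-\beta)^2/2}$. As $h\to0$, uniformly on compact sets,
$$h(u-d)\to B(z),\qquad h^2u\to D(z),\qquad h^2d\to D(z). \tag{3.5}$$
Throughout, $L$ is large, and $h$ is then taken sufficiently small in terms of $L$ and $\epsilon$.

The weight $4/(2+z^2)$ appears in a Gaussian Poincaré inequality of Bonnefont, Joulin and Ma [15]. We check the discrete version with the test-function criterion of Chen and Wang [16].

**Proposition 3.3.** *For all $\beta\in[0,L]$, the law $\rho_\beta$ has variance less than $1$ and satisfies $\rho_\beta(|y-\beta|\ge\Lambda)\le e^{-\Lambda^2/3}$. The spectral gap of $\mathcal G_\beta$ exceeds $1$.*

*Proof.* As $h\to0$, $\rho_\beta$ tends to a normal law of variance $1$ conditioned on a bounded interval containing $[\beta-R,\beta+R]$. The convergence is uniform in $\beta$. This gives the first two assertions.

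Choose $f$ with $f'(y)=e^{z^2/4}/D(z)$. Then $Df''+Bf'=\frac z2e^{z^2/4}$, and so
$$\frac d{dy}(Df''+Bf')=-\frac{2+z^2}4Df'<-f'.$$
Number the sites in increasing order and put $\nabla_iv=v(y_{i+1})-v(y_i)$. Then
$$\nabla_i\mathcal G_\beta v=u_{i+1}\nabla_{i+1}v-(u_i+d_{i+1})\nabla_iv+d_i\nabla_{i-1}v. \tag{3.6}$$
Taylor expansion gives $\nabla_i\mathcal G_\beta f<-\nabla_if$ for small $h$. Suppressing the boundary jumps only removes positive terms from (3.6), so this holds on every edge.

Suppose $\mathcal G_\beta v=-\lambda v$ with $v$ nonconstant. Scale $v$ so that $\nabla v\le\nabla f$, with equality on some edge $i$. By (3.6), $-\lambda\nabla_if\le\nabla_i\mathcal G_\beta f<-\nabla_if$. Hence $\lambda>1$. ∎

The next proposition is the key step. It limits how fast the lower tail of $Y$ can advance, whatever the temperatures are.

**Proposition 3.4.** *Let $\beta(t)\in[0,L]$ be piecewise constant. Start $Y$ at a site $y_*$ and stop it when it hits a site $y_0<y_*$. There is an absolute constant $C$ such that, for all $\tau\ge1$, $t\ge0$ and $x\in\mathbb R$,*
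$$\mathbb E(x-Y_t)_+\ge e^{-\frac83\tau^2-\tau^{3/2}}\Big(x-y_*-t\big(\tau^{-1}+C\tau^{-3/2}\big)\Big).$$

*Proof.* **Step 1: A distorted mean.** For $0\le\phi<1$ write $a=(1-\phi)^{1/3}$ and define
$$w(\phi)=\frac{16\tau^2(1-a)}{3a}+\tau^{3/2},\qquad W(\phi)=\int_0^\phi w,\qquad A=\int_0^1e^W.$$
Then $\log A\le W(1)=\frac83\tau^2+\tau^{3/2}$. Let $\Psi:[0,1]\to[0,1]$ be the inverse of $\phi\mapsto A^{-1}\int_0^\phi e^W$. It is increasing, concave and $C^1$, with
$$\Psi'\le A,\qquad\Psi''=-w(\Psi)\,\Psi'^2\quad\text{on }[0,1).$$

Let $y_0<\dots<y_n$ be the sites from $y_0$ upwards. Put $g_i=\mathbb P(Y_t=y_i)$, $G_i=g_0+\dots+g_i$, $\phi_i=\Psi(G_i)$ and $\phi_{-1}=0$. Define
$$\mathcal M(t)=\sum_{i=0}^ny_i(\phi_i-\phi_{i-1})=y_n-h\sum_{i=0}^{n-1}\Psi(G_i).$$
We have $\mathcal M(0)=y_*$ and $x-\mathcal M(t)\le A\,\mathbb E(x-Y_t)_+$. It therefore suffices to prove $\mathcal M'\le\tau^{-1}+C\tau^{-3/2}$.

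**Step 2: Reduction to an integral.** The forward equation is $G_i'=d_{i+1}g_{i+1}-u_ig_i$, with $u_0=0$. Hence
$$\mathcal M'\le h\sum_{i=1}^ng_i\big(u_i\Psi'(G_i)-d_i\Psi'(G_{i-1})\big),$$
where we have added a nonnegative term by giving $u_n$ its unsuppressed value.

Let $\Theta(\phi)=\int_0^\phi\sqrt w$. Concavity and the Cauchy–Schwarz inequality give
$$g_i\Psi'(G_i)\le\phi_i-\phi_{i-1}\le g_i\Psi'(G_{i-1}),$$
$$g_i\big(\Psi'(G_{i-1})-\Psi'(G_i)\big)\ge\Big(\int_{G_{i-1}}^{G_i}\sqrt{-\Psi''}\Big)^2=\big(\Theta(\phi_i)-\Theta(\phi_{i-1})\big)^2.$$
Consequently
$$\mathcal M'\le\sum_{i=1}^n\Big[h(u_i-d_i)(\phi_i-\phi_{i-1})-h\min\{u_i,d_i\}\big(\Theta(\phi_i)-\Theta(\phi_{i-1})\big)^2\Big].$$

Interpolate $\phi(y_i)=\phi_i$ so that $\Theta(\phi(y))$ is affine on each cell $[y_{i-1},y_i]$, and extend $\phi$ by constants outside $[y_0,y_n]$. The last sum equals
$$\int\big(B_h\phi'-D_h\,w(\phi)\,\phi'^2\big)\,dy, \tag{3.7}$$
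where $B_h=h(u_i-d_i)$ and $D_h=h^2\min\{u_i,d_i\}$ on the $i$-th cell.

Change variables to $r=\beta-y+4$. By Observation 3.1 and (3.5), there is an absolute constant $C_1$ such that
$$B_h\le-12\quad(r\le1),\qquad B_h\le\frac4r+\frac{C_1}{r^2},\quad D_h\ge\frac4{r^2}\quad(r\ge1).$$
As a function of $r$, $a=(1-\phi)^{1/3}$ is nondecreasing and absolutely continuous, and it vanishes for very negative $r$. Put $p=3a^2a'$. Then (3.7) is at most $-12a(1)^3+I_1+I_2$, where
$$I_1=12\int_1^\infty\Big(\frac{a^2a'}r-\frac{a^3(1-a)(4\tau a')^2}{r^2}\Big)dr,$$
$$I_2=\int_1^\infty\frac{C_1p-4\tau^{3/2}p^2}{r^2}\,dr\le\frac{C_1^2}{16\tau^{3/2}}.$$

**Step 3: The main term.** We use $(4\tau a')^2\ge8\tau a'-1$, together with the integration by parts
$$\int_1^\infty\frac{a^3(1-a)}{r^2}\,dr=a(1)^3(1-a(1))+\int_1^\infty\frac{(3a^2-4a^3)a'}r\,dr.$$
These give
$$I_1\le12a(1)^3+12\int_1^\infty a(1-a)a'\Big(\frac{4a}r-\frac{8\tau a^2}{r^2}\Big)dr.$$
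The last bracket is at most $1/(2\tau)$, and $\int a(1-a)a'\,dr\le1/6$. Thus $I_1\le12a(1)^3+1/\tau$, as required. ∎

**Proposition 3.5.** *Fix $0<\eta<1/10$ and $0<\epsilon_0<1$, and let $e^{-\sqrt L}\le\epsilon\le\epsilon_0$. Let $\beta:[0,t_*]\to[0,L]$ be a nondecreasing right-continuous step function with $\beta(t_*)=L$, where*
$$t_*\le(1-4\eta)\sqrt{3/8}\,L\sqrt\Lambda.$$
*If $Y_0\sim\rho_0$, the law of $Y_{t_*}$ is at distance at least $(1/\epsilon_0-o(1))\epsilon$ from $\rho_L$. Here $o(1)\to0$ as $L\to\infty$, uniformly in $\epsilon$ and $\beta(\cdot)$.*

*Proof.* Put
$$\tau=(1-\eta)\sqrt{3\Lambda/8},\qquad\tau'=(1-2\eta)\tau,\qquad\ell=\lceil\Lambda^{3/2}\rceil=o(L).$$
Then $t_*\le(1-\eta)\tau'L$.

**Step 1: Fast blocks.** Let $n=\lfloor L/\ell\rfloor$. For $0\le j\le n$, let $t_j$ be the time that $\beta$ spends in the block $[j\ell,(j+1)\ell)$, and let $S_j=t_0+\dots+t_{j-1}$. Call an index $j<n$ *fast* if
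$$t_j+\dots+t_{j+i}\le(i+1)\tau'\ell\qquad\text{for all }0\le i\le n-j.$$
Scanning from the left, we can cover the indices $j<n$ that are not fast by disjoint intervals violating this inequality. These intervals contain at most $t_*/(\tau'\ell)\le(1-\eta)L/\ell$ indices. So at least $\eta L/(2\ell)$ indices are fast.

**Step 2: Falling behind.** Birth-and-death processes preserve stochastic order, and $\rho_\beta$ increases stochastically with $\beta$. Hence $Y_{S_j}$ is stochastically dominated by $\rho_{j\ell}$. By Proposition 3.3, outside an event of probability $Le^{-\Lambda^2/3}=o(\epsilon)$,
$$Y_{S_j}\le j\ell+\Lambda\quad\text{for every fast }j. \tag{3.8}$$

Say that a fast index $j$ *succeeds* if $Y_{S_{j+1}}\le x_j:=j\ell+\lfloor(1-\eta)\ell\rfloor$. We claim that, given any past with $Y_{S_j}\le j\ell+\Lambda$, this has probability at least $e^{-(1-\eta)\Lambda}$.

By monotonicity we may start the block at $y_*=j\ell+\lceil\Lambda\rceil$. Stop the process at $y_0=j\ell-R$. Since $t_j\le\tau'\ell$,
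$$x_j-y_*-t_j(\tau^{-1}+C\tau^{-3/2})\ge(\eta-o(1))\ell\ge1.$$
Also $(x_j-Y)_+\le R+\ell$. By Proposition 3.4, the stopped process succeeds with probability at least
$$(R+\ell)^{-1}e^{-\frac83\tau^2-\tau^{3/2}}=e^{-((1-\eta)^2+o(1))\Lambda}.$$

To remove the stopping, let $V(y)=\cosh((j\ell-y)_+)$. During this block, at sites $y_0<y\le j\ell$ we have $u\ge d$ and $h^2d\le8$. Hence $\mathcal G_\beta V\le16V$ at all sites above $y_0$. By optional stopping, $y_0$ is hit with probability at most $2e^{16\tau\ell-R}\le e^{-\Lambda^2}$. This proves the claim.

It follows that, with probability at least $1-e^{-\epsilon\omega}$, either (3.8) fails or some index succeeds, where
$$\omega=\eta e^{\eta\Lambda}/(2\ell)\to\infty.$$
By concavity, $1-e^{-\epsilon\omega}\ge(\epsilon/\epsilon_0)(1-e^{-\epsilon_0\omega})$. So some index succeeds with probability at least $(1/\epsilon_0-o(1))\epsilon$.

**Step 3: Staying behind.** Condition on the past up to $S_{j+1}$, where $j$ is the first index that succeeds. The lag at that time is at least $\eta\ell>\Lambda$. Let $\zeta$ be the first later time at which the lag is less than $\Lambda$.

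Now take $V(y)=\cosh((y-x_j)_+)$. At lags $z\ge\Lambda$, Observation 3.1 and (3.5) give $\mathcal G_\beta V\le5V/\Lambda$. Thus $V(Y_t)e^{-5(t-S_{j+1})/\Lambda}$, stopped at $\zeta$, is a supermartingale with initial value $1$.

Suppose $\zeta\le t_*$, with $\beta(\zeta)$ in block $j+i$, where $i\ge1$. Then $Y_\zeta-x_j\ge i\eta\ell-\Lambda$. Because $j$ is fast, $\zeta-S_{j+1}\le2i\tau\ell$. At time $\zeta$ the supermartingale is therefore at least
$$\tfrac12\exp\big(i\ell(\eta-10\tau/\Lambda)-\Lambda\big)\ge e^{\eta\ell/2}.$$
Hence $\zeta\le t_*$ has conditional probability $o(1)$.

We conclude that $\mathbb P(Y_{t_*}\le L-\Lambda)\ge(1/\epsilon_0-o(1))\epsilon$. Under $\rho_L$ the same event has probability at most $e^{-\Lambda^2/3}=o(\epsilon)$. ∎

**Theorem 3.3.** *Fix $0<\eta<1/10$ and $0<\epsilon_0<1$. Let $L$ be sufficiently large and $e^{-\sqrt L}\le\epsilon\le\epsilon_0$. For every sufficiently small $\gamma$ there is a lazy $(\sigma,\gamma)$-instance with*
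$$K(\epsilon)>(1-4\eta)\sqrt{3/8}\;\gamma^{-1}L\sqrt\Lambda.$$

*Proof.* First let $\sigma=1$ and $\beta_0=0$. Fix $L,\epsilon,h$ so that the distance in Proposition 3.5 is at least $\epsilon+2\varrho$ for some $\varrho>0$, uniformly in $\beta(\cdot)$.

Replace $D$ in (3.4) by a Riemann sum $\tilde D(z)=\sum_jc_je^{-s_jz}$ with $c_j,s_j>0$. This gives rates $\tilde u,\tilde d$ and a generator $\tilde{\mathcal G}_\beta$ that is still reversible for $\rho_\beta$. By compactness, a fine enough sum ensures that, for all $\beta\in[0,L]$, the gap is at least some $\lambda>1$ and
$$L\sqrt\Lambda\,\|\tilde{\mathcal G}_\beta-\mathcal G_\beta\|\le\varrho.$$
Here $\|\cdot\|$ is the maximum absolute row sum. Below, $O(\cdot)$ constants may depend on these choices, but not on $\gamma$ or the scheme.

**Step 1: The instance.** Give each site $y$ the cost $F(y)=-y$ and weight $q(y)=e^{-y^2/2}$. For each edge $\{y,y+h\}$ and each $j$, add a *barrier state* $v$ with
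$$F(v)=-y+s_j,\qquad q(v)=8\gamma h^{-2}c_je^{s_jy}q(y).$$
For $y'\in\{y,y+h\}$ let $Q(v,y')=1/4$ and $Q(y',v)=q(v)/(4q(y'))$. Put the remaining mass on the diagonal. For small $\gamma$ this is a lazy instance.

From a site, the chain enters a barrier on its right with probability $2\gamma\tilde u$, and one on its left with probability $2\gamma\tilde d$. Both exits from a barrier are downhill. So, at any temperatures, the chain leaves a barrier after a geometric time of mean $2$, through a uniformly chosen endpoint.

**Step 2: Variance and gap.** Each barrier satisfies $\pi_\beta(v)=4\pi_\beta(y)P_\beta(y,v)=O(\gamma)\pi_\beta(y)$. By Proposition 3.3, $\sigma(\beta)\le1$ for small $\gamma$.

Let $f$ satisfy $\rho_\beta(f)=0$ on the sites. Then
$$\begin{aligned}\mathcal E_\beta(f)&=\sum_v\frac{\pi_\beta(v)}4\Big[(f(v)-f(y))^2+(f(v)-f(y+h))^2\Big]\\&\ge\gamma\sum_{y<L+R}\pi_\beta(y)\tilde u(y)\big(f(y+h)-f(y)\big)^2\ \ge\ \gamma\lambda\sum_y\pi_\beta(y)f(y)^2.\end{aligned}$$
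Using $f(v)^2\le2f(y)^2+2(f(v)-f(y))^2$, we get, for small $\gamma$,
$$\operatorname{Var}_{\pi_\beta}(f)\le(1+O(\gamma))\sum_y\pi_\beta(y)f(y)^2+8\mathcal E_\beta(f)\le\mathcal E_\beta(f)/\gamma.$$
So this is a $(1,\gamma)$-instance.

**Step 3: Comparison with $Y$.** Take any scheme with $\gamma K\le(1-4\eta)\sqrt{3/8}\,L\sqrt\Lambda$. Choose the exit from each barrier at the moment of entry. This couples the annealing chain with the chain on sites whose matrices are $I+\gamma\tilde{\mathcal G}_{\beta_k}$.

The coupling can fail only if the annealing chain starts or ends in a barrier, or if the site chain jumps again during a stay in a barrier. The expected number of stays is $O(\gamma K)=O(1)$, so the failure probability is $O(\gamma)$.

Replacing each $I+\gamma\tilde{\mathcal G}_{\beta_k}$ by $e^{\gamma\mathcal G_{\beta_k}}$ changes the final law by at most $\varrho+O(\gamma^2K)$. The result is the law of $Y_{\gamma K}$, with $\beta(t)=\beta_k$ on $[(k-1)\gamma,k\gamma)$. Since also $\|\pi_{\beta_f}-\rho_L\|_{TV}=O(\gamma)$, the error is at least $\epsilon+\varrho-O(\gamma)>\epsilon$.

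For general $\sigma$ and $\beta_0$, use the cost $\sigma F$ and the weights $qe^{\beta_0\sigma F}$, and define $Q$ by the same rule. For small $\gamma$ this instance is lazy, and its transition matrix at $\beta_0+\beta/\sigma$ is the matrix $P_\beta$ above. ∎

**Corollary 3.2.** (Sharp adiabatic time.) *Fix $0<\epsilon_0<1$. As $L\to\infty$, uniformly for $e^{-\sqrt L}\le\epsilon\le\epsilon_0$,*
$$\sup\ \gamma K(\epsilon)=\Big(\sqrt{3/8}+o(1)\Big)L\sqrt{\log(L/\epsilon)},$$
*where the supremum is over all $\gamma\in(0,1]$ and all lazy $(\sigma,\gamma)$-instances.*

*Proof.* Combine Theorems 3.2 and 3.3 and let $\eta\to0$. ∎

## 4. Application to Client-Server Assignment

### 4.1. Problem formulation

In the model of [2], a state assigns each of $M$ users to one of $N\ge2$ servers. The cost $F$ is a weighted sum of the total load and the largest load imbalance. A proposal moves a uniformly chosen user to a uniformly chosen other server. We use the lazy version of this proposal, and write $\Delta$ for the largest change of $F$ in one move.

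**Claim 4.1.** *Let $\gamma$ be a positive lower bound for the gap on $[\beta_0,\beta_f]$. Then one may take*
$$\sigma=\tfrac12\min\{\operatorname{osc}F,\ \Delta/\sqrt\gamma\}.$$
*The value $\gamma=e^{-\beta_f\operatorname{osc}F}/(2M)$ is always admissible.*

*Proof.* Laziness gives $\mathcal E_\beta(F)\le\Delta^2/4$. The bound on $\sigma$ follows from (2.1) and $\operatorname{Var}(F)\le(\operatorname{osc}F)^2/4$.

The proposal chain has gap $N/(2M(N-1))\ge1/(2M)$. Comparing variances and Dirichlet forms with those of this chain, as in [6], loses at most the factor $\max\pi_\beta/\min\pi_\beta=e^{\beta\operatorname{osc}F}$. ∎

### 4.2. Adiabatic time

**Corollary 4.1.** *For $0<\epsilon\le1$, the exponential scheme $T_k=T_0(T_{final}/T_0)^{k/K}$ has error at most $\epsilon$ once*
$$K\ge\frac{\sigma\log(T_0/T_{final})}{\gamma\,T_{final}}\max\Big\{\frac7\epsilon,\ 2\sqrt{\log(2+L)}\Big\}.$$

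*Proof.* Each increment of $\beta$ is at most $\beta_f\log(\beta_f/\beta_0)/K$. Apply Corollary 3.1(b). ∎

**Note:** The corresponding bound in [2, Corollary 4.3] contains the factor $(M(N-1)/N)^M$, which is absent here.

Suppose further that the temperatures and $\Delta$ are fixed and that the gap is at least $c/M$. Then we may take $L$ of order $\sqrt M$. Exponential cooling needs $O(M^{3/2}(\epsilon^{-1}+\sqrt{\log M}))$ steps, and the scheme of Theorem 3.2 needs $O(M^{3/2}\sqrt{\log(M/\epsilon)})$ steps for $\epsilon\ge e^{-\sqrt L}$. From the same information, the action bound of [8] gives $O(M^2/\epsilon^2)$.

## 5. Conclusion

Given a spectral gap and a variance bound, the worst-case adiabatic time of lazy simulated annealing is asymptotically $\sqrt{3/8}\,\gamma^{-1}L\sqrt{\log(L/\epsilon)}$. A piecewise constant scheme attains it. For fixed $\epsilon$, raising the inverse temperature linearly is optimal up to a constant factor.

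The lower bound takes $\gamma$ small in terms of $L$ and $\epsilon$. It does not determine the adiabatic time for a fixed $\gamma$, or for a particular family such as client-server assignment.
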